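# The Euclidean Ordinal Dimension of a Tree with Three Equal Legs Is $N^{6/11+o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact ordinal embedding of a graph places its vertices in a metric space so that every strict comparison between two graph distances is preserved. Suzuki et al. (2019) showed that every tree has such an embedding in the hyperbolic plane, while its Euclidean dimension is at least logarithmic in its maximum degree. We show that a single vertex of degree three can already force polynomial Euclidean dimension. For the unweighted $N$-vertex tree made of three equally long paths with a common endpoint, the least dimension is $N^{6/11+o(1)}$. For any fixed number $m\ge3$ of equal legs it is $N^{\gamma_m+o(1)}$, where $\gamma_m=2/\big(3+\frac4\pi\arcsin\frac1{m-1}\big)$. If only triplet comparisons must be preserved, the least dimension for the same trees lies between $N^{\gamma_m/3-o(1)}$ and $N^{1/2+o(1)}$. On these trees, triplets therefore need polynomially many dimensions, but polynomially fewer than quadruplets.

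**Keywords:** Ordinal Embedding, Trees, Dimension Lower Bounds, Hyperbolic Space, Triplet Comparisons

## 1. Introduction

We consider ordinal embedding of the vertices of an unweighted tree $\mathcal G$ with graph distance $d_{\mathcal G}$. In the Euclidean version, we look for points $\boldsymbol x_v\in\mathbb R^D$ such that

$$d_{\mathcal G}(u,v)<d_{\mathcal G}(u',v')\ \Rightarrow\ \|\boldsymbol x_u-\boldsymbol x_v\|<\|\boldsymbol x_{u'}-\boldsymbol x_{v'}\|.\tag{1}$$

Ties may be broken in any way. The triplet version imposes (1) only when $u=u'$.

Suzuki et al. (2019) gave two theorems in favour of replacing $\mathbb R^D$ by hyperbolic space. First, two hyperbolic dimensions suffice for every tree. Second, even the triplet version is infeasible in $\mathbb R^D$ if some degree exceeds the $\pi/3$ packing number of the unit sphere. This packing number is exponential in $D$, so the resulting bound on $D$ is at most logarithmic in the number of vertices. For trees of maximum degree three, it does not even exclude the plane.

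Their explanation for the advantage is that hierarchies, like hyperbolic space, grow exponentially. We find a much larger advantage on trees that grow only linearly. A path embeds in $\mathbb R^1$. With a third leg attached, so that it becomes a letter Y, it needs polynomially many dimensions.

Our contributions are the following.

- For each fixed $m\ge3$, we show that the Euclidean dimension needed for (1) on the $N$-vertex tree with $m$ equal legs is $N^{\gamma_m+o(1)}$, where $\gamma_3=6/11$ (Theorem 3).
- We deduce that every unweighted tree satisfying (1) in $\mathbb R^D$ lies within distance $D^{11/6+o(1)}$ of one of its paths. The exponent $11/6$ is optimal (Corollary 4).
- For triplets on the trees with $m$ equal legs, we prove the lower bound $N^{\gamma_m/3-o(1)}$ and the upper bound $O(\sqrt N\log^2N)$ (Theorem 7). This separates triplets from quadruplets by a polynomial factor. We do not determine the exact triplet exponent.

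## 2. Related Work

For arbitrary metrics on $N$ points, linear dimension can be necessary for quadruplets (Bilu and Linial, 2005) and for triplets (Chatziafratis and Indyk, 2024). These proofs count distance orders, and there are too few trees for such counting to apply. Alon et al. (2008) studied trees when some comparisons may be inverted. For exact ordinal embedding of trees, the closest results are those of Suzuki et al. (2019) and the ordinal capacity bound of Tabaghi et al. (2020). Both use sphere packing and give logarithmic lower bounds, and we know of no stronger published bound. If one only asks that edges be shorter than non-edges, dimension $O(\log N/\log\log N)$ suffices for bounded-degree trees (Altschuler et al., 2025).

Our proofs borrow several ideas. The lower bound is modelled on the theorem of Helson and Szegő (1960), which relates the angle between the past and future of a stationary sequence to its spectral measure. Testing against powers of analytic functions with positive real part is a classical device from the theory of conjugate functions. The final rank estimate is the standard one used by Alon (2009).

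The upper bound for quadruplets starts from a power of the tree metric that is a squared Hilbert distance. Such powers are studied under the name of negative type (Doust and Weston, 2008; Caffarelli et al., 2012), and their finite-dimensional approximation on the line goes back to Kahane (1981) and Talagrand (1992). We use the logarithmic time change of Lamperti (1962), and random moment-matching quadrature in the manner of Bourgain and Lindenstrauss (1988).

## 3. Graphical Ordinal Data and Spiders

**Notations** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural. All trees are finite and unweighted.

We use the terminology of Suzuki et al. (2019).

**Definition 1** *The complete graphical ordinal data (GOD) of a tree $\mathcal G$ are all true comparisons $d_{\mathcal G}(u,v)<d_{\mathcal G}(u',v')$ with $u\ne v$. The complete graphical ordinal triplet data (GOTD) are those with $u=u'$. An embedding in a metric space is non-contradictory to such data if it preserves each comparison strictly. We denote by $D_{\rm GOD}(\mathcal G)$ and $D_{\rm GOTD}(\mathcal G)$ the least Euclidean dimensions of non-contradictory embeddings.*

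Both dimensions are finite. Indeed, mapping each vertex to the indicator vector of the edges on its path to a root turns $d_{\mathcal G}$ into squared Euclidean distance. All embeddings that we construct are injective, so admitting $u=v$ changes none of our results.

**Definition 2** *The spider $\mathcal Y_{m,n}$ consists of $m$ paths of $n$ edges, called legs, which share one endpoint, called the centre. It has $N=mn+1$ vertices. The vertex on leg $i$ at distance $a$ from the centre is $(i,a)$. For $m\ge3$, put*

$$\rho_m=\frac1{m-1},\qquad p_m=1+\frac2\pi\arcsin\rho_m,\qquad\gamma_m=\frac2{2p_m+1}.$$

Thus $p_3=4/3$, $\gamma_3=6/11$, $\gamma_4\approx0.583$ and $\gamma_5\approx0.602$.

## 4. Hyperbolic vs. Euclidean

**Hyperbolic Space Case** By Suzuki et al. (2019, Theorem 3), every tree has an embedding in the hyperbolic plane that is non-contradictory to its complete GOD. This includes all spiders.

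**Euclidean Space Case** Our main result determines the Euclidean exponent.

**Theorem 3** *For every $m\ge3$ and $\eta>0$, there are constants $c(m,\eta)>0$ and $C(m)$ such that for all $n\ge2$,*

$$c(m,\eta)\,n^{\gamma_m-\eta}\ \le\ D_{\rm GOD}(\mathcal Y_{m,n})\ \le\ C(m)\,n^{\gamma_m}\log^3n.$$

The two bounds are proved in Sections A and B of the Supplementary Materials. For a tree $\mathcal G$, let $b(\mathcal G)$ be the least $b$ such that all vertices lie within distance $b$ of a single path of $\mathcal G$.

**Corollary 4** *For every $\eta>0$ there is $C_\eta$ such that every tree satisfies $b(\mathcal G)\le C_\eta D_{\rm GOD}(\mathcal G)^{11/6+\eta}$. The number $11/6$ cannot be decreased.*

**Proof** Take a longest path, and a vertex at distance at least $b(\mathcal G)$ from it. The branch leading to this vertex cuts the path into two parts. By maximality, each has length at least $b(\mathcal G)$. Hence $\mathcal G$ contains $\mathcal Y_{3,b(\mathcal G)}$ isometrically, and Theorem 3 applies. Optimality follows from the upper bound in Theorem 3, since $b(\mathcal Y_{3,n})=n$. ∎

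**Remark 5 (The difficulty in Theorem 3)** *An ordinal embedding may choose any increasing relation between graph distances and Euclidean distances. Each jump in this relation gives slack to all pairs at that graph distance. A lower bound for approximating a prescribed metric is therefore not enough. We show that branching limits the growth of every admissible relation, prevents its jumps from concentrating, and forces many displacement vectors along a leg to be nearly orthogonal on average.*

## 5. Triplets vs. Quadruplets

The Euclidean obstruction of Suzuki et al. (2019) holds even for triplets. Ours transfers to triplets through the following reduction.

**Proposition 6** *Let $m\ge3$, $\ell\ge1$ and $n\ge90\ell^3$ be integers. Suppose that an embedding of $\mathcal Y_{m,n}$ in any metric space is non-contradictory to the complete GOTD. Then its restriction to the vertices $(i,10\ell a)$, $0\le a\le\ell$, is non-contradictory to the complete GOD of $\mathcal Y_{m,\ell}$.*

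**Theorem 7** *For every $m\ge3$ and $\eta>0$, there are constants $c(m,\eta)>0$ and $C(m)$ such that for all $n\ge2$,*

$$c(m,\eta)\,n^{\gamma_m/3-\eta}\ \le\ D_{\rm GOTD}(\mathcal Y_{m,n})\ \le\ C(m)\sqrt n\log^2n.$$

Both statements are proved in Section C. The proof of Corollary 4 now also gives the following.

**Corollary 8** *For every $\eta>0$ there is $C_\eta$ such that every tree satisfies $b(\mathcal G)\le C_\eta D_{\rm GOTD}(\mathcal G)^{11/2+\eta}$.*

**Remark 9** *Suzuki et al. (2019, Remark 11) note that triplet constraints are weaker than quadruplet constraints. Theorems 3 and 7 quantify the difference. For fixed $m\ge3$, the ratio $D_{\rm GOD}/D_{\rm GOTD}$ on $\mathcal Y_{m,n}$ is at least $N^{\gamma_m-1/2-o(1)}$. Here $\gamma_m-1/2$ equals $1/22$ for $m=3$ and tends to $1/6$ as $m$ grows.*

## 6. Conclusion

Exact ordinal embedding of a tree can require polynomial Euclidean dimension without high degree or exponential growth. For spiders with a fixed number of equal legs, we have determined the exponent for quadruplets. For triplets on three legs, we have located it only between $2/11$ and $1/2$, and its value remains open.

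# Supplementary Materials

We fix $m\ge3$ and $\eta\in(0,1/8)$, and write $\rho,p,\gamma$ for $\rho_m,p_m,\gamma_m$. Note that $\rho\le1/2$, $1<p\le4/3$ and $\cos(\pi p/2)=-\rho$. Unless stated otherwise, constants in $\lesssim$ and $O(\cdot)$ depend only on $m$ and $\eta$. We may assume that $n$ is large, since small $n$ affects only the constants.

## A. Proof of the Lower Bound in Theorem 3

### A.1. Branched Systems

The following definition describes the displacement vectors along the legs of an embedded spider.

**Definition 10** *A system of length $J$ consists of Euclidean vectors $\boldsymbol e_{i,a}$ ($i\in[m]$, $a\in[J]$) and an even real sequence $c(l)$, $|l|\le2J$. Its residuals are*

$$\langle\boldsymbol e_{i,a},\boldsymbol e_{i,b}\rangle-c(a-b)\quad(\text{of lag }a-b),\qquad\langle\boldsymbol e_{i,a},\boldsymbol e_{j,b}\rangle+c(a+b)\quad(i\ne j,\ \text{of lag }a+b).$$

*Let $\varepsilon(l)$ be the largest absolute value of a residual of lag $l$, or $0$ if there is none. The error of the system is $E=\sum_l\varepsilon(l)^2$.*

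By the Cauchy–Schwarz inequality,

$$|c(l)|\le|c(0)|+2\sqrt E\qquad(|l|<J).\tag{2}$$

We begin with the case of infinite length and zero error.

**Lemma 11** *Let $c:\mathbb Z\to\mathbb R$ be even, with $c(0)=1$. Consider the matrix indexed by $[m]\times\mathbb Z_{>0}$ whose $((i,a),(j,b))$ entry is $c(a-b)$ if $i=j$ and $-c(a+b)$ otherwise. Suppose that it is positive semidefinite. Then $\sum_lc(l)^2\le66$. Moreover, for every $p'\in(p,2)$ there is $A=A(m,p')>0$ such that*

$$\sum_{a,b\in[L]}c(2a-2b)\le AL^{p'}\qquad\text{for all }L\ge1.$$

**Proof** By Herglotz's theorem, $c(l)=\int z^l\,d\mu$ for a conjugation-invariant probability measure $\mu$ on the unit circle. Testing the matrix on a real vector that is the same on all $m$ legs gives

$$\int f^2d\mu\le\rho\int|f|^2d\mu$$

for every real polynomial $f$ with $f(0)=0$.

Let $g$ be analytic near the closed unit disc, with real coefficients and $g(0)=1$. By uniform approximation we may take $f=g-1$. Put $Y=\int|g|^2d\mu$. The number $\int g\,d\mu$ is real and at most $\sqrt Y$, so expanding gives

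$$\int g^2d\mu\le\rho Y+2\sqrt Y.\tag{3}$$

For the first claim, let $F(z)=1+2\sum_{l\ge1}c(l)z^l$. Its real part is the Poisson integral of $\mu$, and is therefore positive in the open disc. For $t\in(0,1)$, take $g(z)=\sqrt{F(t^2z)}$. Then

$$X:=\int g^2d\mu=1+2\sum_{l\ge1}t^{2l}c(l)^2.$$

Write $F(t^2z)$ as the Poisson integral, at $tz$, of the function $F(te^{\mathrm i\xi})$. Taking absolute values and integrating against $\mu$ gives

$$Y\le\frac1{2\pi}\int_0^{2\pi}|F(te^{\mathrm i\xi})|\operatorname{Re}F(te^{\mathrm i\xi})\,d\xi\le\sqrt{2X-1}\,\sqrt X\le\sqrt2X,$$

where the second step uses Cauchy–Schwarz and Parseval. As $\rho\le1/2$, (3) yields $(1-2^{-1/2})X\le2^{5/4}\sqrt X$. Hence $X\le66$, and we let $t\to1$.

For the second claim, put $\beta=2-p'$, so that $\cos(\pi\beta/2)>\rho$. Take $g(z)=(1-tz^2)^{-\beta/2}$ with $t=1-1/L$. Since $|\arg g^2|\le\pi\beta/2$, the left side of (3) is at least $\cos(\pi\beta/2)Y$. Therefore $Y\le4(\cos(\pi\beta/2)-\rho)^{-2}$.

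On the unit circle, $P(z)=\sum_{a\in[L]}z^{2a}$ satisfies $|P|\le L$ and $|P|\,|1-tz^2|\le3$. Hence $|P|^2\le3L^{2-\beta}|g|^2$. The sum in the claim equals $\int|P|^2d\mu$, so it is at most $3YL^{p'}$. ∎

**Lemma 12** *Fix $p'$ and $A$ as above. For every $L\ge2$ there is $L'>2L$ such that every system of length $L'$ satisfies*

$$\sum_{|l|\le L}c(l)^2\le67c(0)^2+L'E,\qquad\sum_{a,b\in[L]}c(2a-2b)\le2AL^{p'}|c(0)|+L'\sqrt E.$$

**Proof** Otherwise, one of the two inequalities fails along a sequence of systems with $L'\to\infty$. By (2), failure forces $c(0)\ne0$ eventually, and $E/c(0)^2\to0$. Since $c(0)\ge-\sqrt E$, we eventually have $c(0)>0$, and we rescale so that $c(0)=1$.

By (2) and a diagonal argument, a subsequence of the sequences $c$ converges pointwise on $\mathbb Z$. Gram matrices are positive semidefinite and the residuals tend to zero, so the limit satisfies the hypothesis of Lemma 11. It violates one of the conclusions, which is a contradiction. ∎

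### A.2. Long Systems

Lemma 12 gives no control on $L'$ in terms of $L$. We therefore apply it with a fixed $L$ at every scale and frequency.

**Proposition 13** *In any system of length $J$, the Gram matrix $\boldsymbol G$ of $\boldsymbol e_{1,1},\dots,\boldsymbol e_{1,J}$ and the sequence $c$ satisfy*

$$\|\boldsymbol G\|_F^2\lesssim J^{1+\eta}\big(c(0)^2+E\big),\qquad\sum_{|l|\le J/2}c(l)^2\lesssim J^\eta\big(c(0)^2+E\big).$$

**Proof** Put $S(K)=\sum_{|l|\le K}c(l)^2$. In Steps 1–3, constants in $\lesssim$ are absolute, and $C_L$ denotes a constant depending on $L$ and $m$.

*Step 1: a crude bound.* The Gram matrix of at most $K$ consecutive vectors on leg 1 has squared Frobenius norm at most $2K(S(K)+E)$. The Frobenius norm of a Gram matrix equals $\|\sum\boldsymbol e\boldsymbol e^\top\|_F$, so it is subadditive over blocks of vectors. Let $\boldsymbol G_{K'}$ be the Gram matrix of the first $K'$ vectors. For $K\le K'\le J$ we obtain

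$$\|\boldsymbol G_{K'}\|_F^2\lesssim\frac{K'^2}K\big(S(K)+E\big),\qquad S(K'/2)\lesssim\frac{K'}K\big(S(K)+E\big).\tag{4}$$

The second bound follows from the first, because each lag $|l|\le K'/2$ occurs at least $K'/2$ times in $\boldsymbol G_{K'}$.

*Step 2: filtering.* Fix $L\ge4$. Take $L'$ from Lemma 12 with $p'=3/2$, and put $L''=\max(L'+1,L^2)$. Let $K\le J/L''$ be a positive integer. For $\theta\in[0,2\pi]$, define the even filter $g_\theta(a)=(1-|a|/K)_+\cos(a\theta)$, and set

$$\boldsymbol e^\theta_{i,u}=\sum_ag_\theta(a)\boldsymbol e_{i,uK+a}\quad(u\in[L']),\qquad c_\theta(l)=\sum_{a,b}g_\theta(a)g_\theta(b)\,c(lK+a-b).$$

This is a system of length $L'$. Since $g_\theta$ is even, $a-b$ can be replaced by $a+b$ in the formula for $c_\theta$. Thus every new residual has the form $\sum g_\theta(a)g_\theta(b)r_{ab}$, where the $r_{ab}$ are old residuals and each lag occurs at most $2K$ times.

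Let $\mathbb E_\theta$ denote the uniform average over $\theta$. Any real array $(r_{ab})_{|a|,|b|<K}$ satisfies

$$\mathbb E_\theta\Big(\sum_{a,b}g_\theta(a)g_\theta(b)r_{ab}\Big)^2\le2K\sum_{a,b}r_{ab}^2.\tag{5}$$

To see this, write $2\cos a\theta\cos b\theta=\cos(a-b)\theta+\cos(a+b)\theta$ and apply Parseval to each part. Then apply Cauchy–Schwarz along each diagonal or antidiagonal.

By (5), the average error of the filtered system is at most $C_LK^2E$, and $\mathbb E_\theta c_\theta(0)^2\le4K^2S(2K)$. Lemma 12 gives

$$\mathbb E_\theta\sum_{|l|\le L}c_\theta(l)^2\lesssim K^2\big(S(2K)+C_LE\big).\tag{6}$$

*Step 3: recovering $c$.* Put $M=L^2K$ and

$$W(\xi)=\frac1M\Big\|\sum_{a\in[M]}e^{\mathrm ia\xi}\boldsymbol e_{1,a}\Big\|^2.$$

This function is even and nonnegative. Its Fourier coefficients satisfy $|\tilde c(k)-(1-|k|/M)c(k)|\le\varepsilon(k)$ for $|k|<M$. Using (4) with $K'=4LK$, we get

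$$\sum_{|k|\le2LK}(\tilde c(k)-c(k))^2\le2E+\frac8{L^2}S(2LK)\lesssim S(K)+E.\tag{7}$$

Define $\tilde c_\theta$ from $\tilde c$ as $c_\theta$ was defined from $c$. For $|l|\le L$, these definitions use only lags $|k|\le2LK$, and each lag is used by at most four values of $l$. By (5) and (7), inequality (6) therefore also holds for $\tilde c_\theta$.

Let $\Phi_K(x)=\sum_a(1-|a|/K)_+e^{\mathrm iax}$ be the Fejér kernel. It is nonnegative, and is at least $K/2$ when $|x|\le1/K$. Expanding in Fourier series gives

$$\sum_{|l|\le L}\Big(1-\frac{|l|}L\Big)\tilde c_\theta(l)e^{-\mathrm ilK\omega}=\frac1{2\pi}\int_0^{2\pi}\Big(\frac{\Phi_K(\xi-\theta)+\Phi_K(\xi+\theta)}2\Big)^2\Phi_L\big(K(\xi-\omega)\big)W(\xi)\,d\xi.$$

Let $V(\omega)$ be the average of $W$ over $|\xi-\omega|\le1/(LK)$. If $|\omega-\theta|\le1/(2K)$, restricting the integral to this arc shows that the right side is at least $KV(\omega)/(32\pi)$. Parseval over one period $2\pi/K$ in $\omega$ gives

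$$\sum_{|l|\le L}\tilde c_\theta(l)^2\gtrsim K^3\int_{|\omega-\theta|\le1/(2K)}V(\omega)^2d\omega.$$

The $k$th Fourier coefficient of $V$ is $\tilde c(k)\sin(x)/x$ with $x=k/(LK)$. Averaging over $\theta$ and using Parseval again, we obtain

$$\mathbb E_\theta\sum_{|l|\le L}\tilde c_\theta(l)^2\gtrsim K^2\sum_{|k|\le LK}\tilde c(k)^2.$$

Combine this with (6) for $\tilde c_\theta$ and with (7). For an absolute constant $C_0\ge2$, we conclude that

$$S(LK)\le C_0S(2K)+C_LE\qquad(K\le J/L'').\tag{8}$$

*Step 4: iteration.* Since $C_0$ does not depend on $L$, we can choose an integer $\lambda\ge2$ with $\lambda^\eta\ge C_0$ and put $L=2\lambda$. If $J<L''$, the proposition follows from (2).

Otherwise, let $K$ be the largest power of $\lambda$ not exceeding $J/L''$. By (8), the quantity $S(2\lambda^t)+C_LE$ grows by a factor of at most $C_0$ when $t$ increases by one, up to $\lambda^t=K$. Also $S(2)\lesssim c(0)^2+E$ by (2). Hence $S(K)\lesssim K^\eta(c(0)^2+E)$. As $K\gtrsim J$, applying (4) with $K'=J$ finishes the proof. ∎

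### A.3. The Distance Profile

Fix an embedding $(\boldsymbol x_{i,a})$ of $\mathcal Y_{m,n}$ in $\mathbb R^D$ that is non-contradictory to the complete GOD. For $0\le k\le2n$, let $\psi(k)$ be the largest squared Euclidean distance of a pair at graph distance $k$. Put $\psi(-k)=\psi(k)$, $w_0=0$, and $w_k=\psi(k)-\psi(k-1)$ for $k\ge1$.

Every pair at graph distance $k\ge1$ has squared Euclidean distance in $[\psi(k-1),\psi(k)]$. In particular, $w_k\ge0$. Cutting a path into pieces gives

$$\psi(k')\le\lceil k'/k\rceil^2\psi(k)\qquad(1\le k\le k'\le2n).\tag{9}$$

Since $\psi(2)>\psi(1)$, this implies $\psi(1)>0$.

For an integer *step* $r\ge1$ and a real *range* $n'\in[4r,n]$, define a system of length $J=\lfloor n'/r\rfloor-1\ge n'/(2r)$ by

$$\boldsymbol e_{i,a}=\boldsymbol x_{i,(a+1)r}-\boldsymbol x_{i,(a-1)r},\qquad c_r(l)=\tfrac12\big(\psi((l+2)r)+\psi((l-2)r)-2\psi(lr)\big).$$

Recall the identity

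$$2\langle\boldsymbol x-\boldsymbol x',\boldsymbol y-\boldsymbol y'\rangle=\|\boldsymbol x-\boldsymbol y'\|^2+\|\boldsymbol x'-\boldsymbol y\|^2-\|\boldsymbol x-\boldsymbol y\|^2-\|\boldsymbol x'-\boldsymbol y'\|^2.$$

It shows that $\varepsilon(l)\le w_{|l-2|r}+w_{|l|r}+w_{|l+2|r}$, both within a leg and across legs. Thus

$$c_r(0)=\psi(2r),\qquad E\lesssim\Omega_r:=\sum_{k\le2n',\ r\mid k}w_k^2.\tag{10}$$

**Lemma 14** *For $1\le k\le k'\le2n$, we have $\psi(k')\lesssim(k'/k)^{p+\eta}\psi(k)$.*

**Proof** Let $p'=p+\eta/2$. Choose $L\ge2$ with $32AL^{p'}+1\le L^{p+\eta}$, and take $L'$ from Lemma 12. For an integer $1\le R\le n/(2L'+2)$, telescoping and (9) give

$$\sum_{r=R}^{2R-1}\ \sum_{l=1}^{2L'+2}w_{lr}\le(2L'+2)\,\psi\big((4L'+4)R\big)\lesssim\psi(R).$$

Hence, for some $r\in[R,2R)$, the system with step $r$ and range $(L'+1)r$ has $\sqrt E\lesssim\psi(R)/R$. Its length is $L'$.

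Telescoping also gives $\sum_{a,b\in[L]}c_r(2a-2b)=\psi(2Lr)$, and (9) gives $\psi(2r)\le16\psi(R)$. By Lemma 12,

$$\psi(LR)\le\psi(2Lr)\le\big(32AL^{p'}+O(1/R)\big)\psi(R)\le L^{p+\eta}\psi(R),$$

provided that $R$ exceeds a constant.

Apply this along $k,Lk,L^2k,\dots$ up to $k'$. Only $O(1)$ steps fall outside the permitted range of $R$. By (9), each of these steps, and the final partial step, costs a factor of at most $L^2$. ∎

The next lemma shows that the jumps $w_k$ cannot concentrate. Put

$$\Omega(K)=\sum_{k\le K}w_k^2,\qquad\Lambda=\max_{k\in[2n]}\frac{\psi(k)^2}k.$$

Each positive integer up to $2n$ has $O(n^\eta)$ divisors. Consequently, for every range $n'$ and every integer $R\ge1$,

$$\text{some }r\in[R,2R)\text{ satisfies }\ \Omega_r\lesssim n^\eta\,\Omega(2n')/R.\tag{11}$$

**Lemma 15** *There is $n'$ with $n\lesssim n'\le n$ such that $\Omega(2n')\lesssim n^{7\eta}\Lambda$.*

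**Proof** By (9), $\Omega(2n)\le\psi(2n)^2\le(2n)^4\Omega(1)$. Therefore some $n'=n/16^t$ with $0\le t\le\lceil5/\eta\rceil$ satisfies

$$\Omega(2n')\le n^\eta\,\Omega(n'/8).$$

Fix this range. Apply (11) with $R=\lceil n^{4\eta}\rceil$ to get a step $s\lesssim n^{4\eta}$ with $\Omega_s\lesssim n^{-3\eta}\Omega(2n')$. Choose $P=2^qs\in(n'/8,n'/4]$ with $q$ an integer. For $h=2s,4s,\dots,P$, put

$$Q(h)=\sum_{l=1}^{P/h}\big(\psi(lh)-\psi((l-1)h)\big)^2.$$

Then $Q(P)\le P\Lambda$. Also $\Omega(n'/8)\le Q(2s)$, because all $w_k$ are nonnegative.

For $h\le P/2$, pair consecutive terms and use $x^2+y^2=\frac12(x+y)^2+\frac12(x-y)^2$. This gives

$$Q(h)=\tfrac12Q(2h)+2\sum_{\substack{1\le l<P/h\\ l\text{ odd}}}c_{h/2}(2l)^2.$$

Since $P\le n'/4$, these lags are at most half the length of the system with step $h/2$ and range $n'$. Since $s$ divides $h/2$, we have $\Omega_{h/2}\le\Omega_s$. Proposition 13 and (10) now give

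$$Q(h)\le\tfrac12Q(2h)+O\big(n^\eta(h\Lambda+\Omega_s)\big).$$

Iterating yields $Q(2s)\lesssim n^\eta(s\Lambda\log n+\Omega_s)$. Hence

$$\Omega(2n')\le n^\eta Q(2s)\lesssim n^{6\eta}\Lambda\log n+n^{-\eta}\Omega(2n').$$

For large $n$, the last term is absorbed into the left side. ∎

### A.4. The Rank Bound

Let $R=\lceil n^{1-\gamma}\rceil$. For $k\le R$ we have $\psi(k)^2/k\le\psi(R)^2$. For $R<k\le2n$, Lemma 14 and the identity $2p\gamma-1=1-\gamma$ give

$$\frac{\psi(k)^2}k\lesssim n^{2\eta}\,\frac{n^{2p-1}}{R^{2p}}\,\psi(R)^2\le n^{2\eta}R\,\psi(R)^2.$$

Thus $\Lambda\lesssim n^{2\eta}R\,\psi(R)^2$.

Take $n'$ from Lemma 15, and $r\in[R,2R)$ from (11). The resulting system has length $J\gtrsim n^\gamma$, error $E\lesssim n^{10\eta}\psi(R)^2$, and $c_r(0)\le16\psi(R)$. By Proposition 13,

$$\|\boldsymbol G\|_F^2\lesssim Jn^{11\eta}\psi(R)^2.$$

Every diagonal entry of $\boldsymbol G$ is at least $\psi(2r-1)\ge\psi(R)$. Cauchy–Schwarz on the nonzero eigenvalues of $\boldsymbol G$ gives

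$$D\ge\operatorname{rank}\boldsymbol G\ge\frac{(\operatorname{tr}\boldsymbol G)^2}{\|\boldsymbol G\|_F^2}\gtrsim n^{\gamma-11\eta}.$$

As $\eta$ can be arbitrarily small, the lower bound follows. ∎

## B. Proof of the Upper Bound in Theorem 3

We construct an embedding in which every pair at graph distance $k$ has squared Euclidean distance within a factor $1\pm1/(5n)$ of $k^p$. Since $p\ge1$ and all graph distances are at most $2n$, this implies (1). Constants in this section depend only on $m$.

### B.1. An Integral Representation

Let $\boldsymbol M(t)$ be the $m\times m$ matrix with diagonal entries $1$ and off-diagonal entries $-\rho/\cosh\pi t$. It is positive semidefinite, because $(m-1)\rho=1$.

**Lemma 16** *There is a probability measure $\nu$ on $[0,\infty)$, with density $O((1+t)^{-1-p})$, such that for all $a,b\ge1$ and $i,j\in[m]$,*

$$d_{\mathcal Y_{m,n}}\big((i,a),(j,b)\big)^p=a^p+b^p-2(ab)^{p/2}\int M_{ij}(t)\cos\Big(t\log\frac ab\Big)d\nu(t).\tag{12}$$

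**Proof** For $x=e^u$, let $\kappa_\pm(u)=\frac12x^{-p/2}(1+x^p-|1\pm x|^p)$. These functions are even and continuous, and they decay exponentially. With $s=-p/2+\mathrm it$, their Fourier transforms are

$$\hat\kappa_\pm(t)=\frac12\int_0^\infty\big(1+x^p-|1\pm x|^p\big)x^{s-1}dx.$$

Note that $\bar s=-p-s$ and $-1<\operatorname{Re}s<0$.

For $\kappa_-$, the integral over $(0,1)$ equals $-\mathrm B(s,p+1)+1/s-1/\bar s$, by analytic continuation of the beta integral. The substitution $x\mapsto1/x$ shows that the integral over $(1,\infty)$ is its complex conjugate. The reflection formula then gives

$$\hat\kappa_-(t)=\sigma(t):=\frac1\pi\Gamma(p+1)\sin\Big(\frac{\pi p}2\Big)|\Gamma(s)|^2\cosh\pi t.$$

For $\kappa_+$, the formula $x^p=\Gamma(-p)^{-1}\int_0^\infty(e^{-\lambda x}-1+\lambda x)\lambda^{-p-1}d\lambda$ gives

$$(1+x)^p-1-x^p=\frac1{\Gamma(-p)}\int_0^\infty(1-e^{-\lambda})(1-e^{-\lambda x})\lambda^{-p-1}d\lambda.$$

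Apply the identity $\int_0^\infty(1-e^{-\lambda x})x^{s-1}dx=-\Gamma(s)\lambda^{-s}$ first in $x$ and then, with $\bar s$, in $\lambda$. We obtain

$$\hat\kappa_+(t)=-\frac{|\Gamma(s)|^2}{2\Gamma(-p)}=\frac{\cos(\pi p/2)}{\cosh\pi t}\,\sigma(t)=-\frac{\rho\,\sigma(t)}{\cosh\pi t}.$$

By Stirling's formula, $0<\sigma(t)\lesssim(1+|t|)^{-1-p}$. Fourier inversion now gives (12) with $d\nu=\sigma\,dt/\pi$. The total mass of $\nu$ is $\kappa_-(0)=1$. ∎

### B.2. Random Quadrature

Let $d\ge1$ be a parameter. Put $q=\lceil\log n\rceil$ and $t_h=(1+1/d)^h/\log n$. Divide $[0,\infty)$ into the cells $[0,t_0),[t_0,t_1),\dots$, stopping at the first $t_h\ge n^{10}$, and one unbounded tail. There are $O(d\log n)$ cells. The tail has mass $O(n^{-10})$, and we move this mass to one point.

On each cell, we replace $\nu$ by a random nonnegative measure with the following properties.

- It has at most $2q$ atoms.
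- It always gives the same integrals as $\nu$ to $t^l$ and $t^l/\cosh\pi t$, for $0\le l<q$.
- In expectation, it gives the same integral as $\nu$ to each of the finitely many integrands in (12).

Such a random measure exists. By Carathéodory's theorem, some finitely supported nonnegative measure on the cell matches all these integrals. The nonnegative measures on its support that satisfy the $2q$ moment conditions form a polytope, whose vertices have at most $2q$ atoms. Write the finitely supported measure as a convex combination of vertices, and sample a vertex with these weights.

Make the choices independently for different cells, and call the resulting probability measure $\nu'$. Choose unit vectors $\boldsymbol v_1(t),\dots,\boldsymbol v_m(t)\in\mathbb R^m$ with Gram matrix $\boldsymbol M(t)$. Map the centre to $\boldsymbol0$, and set

$$\boldsymbol x_{i,a}=a^{p/2}\bigoplus_{t\in\operatorname{supp}\nu'}\sqrt{\nu'(\{t\})}\;\boldsymbol v_i(t)\otimes\big(\cos(t\log a),\ \sin(t\log a)\big).$$

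The dimension is $O(d\log^2n)$. Squared distances to the centre are exactly $a^p$. All other squared distances are given by the right side of (12) with $\nu'$ in place of $\nu$.

Fix two vertices other than the centre, at graph distance $k\ge1$. Put $u=|\log(a/b)|\le\log n$. If $u=0$, the moment conditions leave only the error from the tail, so suppose $u>0$.

On a cell of length at most $1/u$, the function $\cos(tu)$ is within $1/q!$ of a polynomial of degree less than $q$. These cells and the tail together change the integral in (12) by $O(n^{-10})$.

Every other cell has the form $[t_h,t_{h+1})$ with $t_h>d/u$, and has mass $O(t_h^{-p}/d)$. The squares of these masses sum to $O(u^{2p}d^{-2p-1})$. The errors from these cells are independent, have mean zero, and are bounded by twice the masses. By Hoeffding's inequality and a union bound, there is a choice of $\nu'$ for which their sum is $O(u^pd^{-p-1/2}\sqrt{\log n})$ for all pairs simultaneously.

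The logarithmic mean is at least the geometric mean, so $\sqrt{ab}\,u\le|a-b|\le k$. Each squared distance therefore equals

$$k^p\Big(1+O\big(d^{-p-1/2}\sqrt{\log n}+n^{-8}\big)\Big).$$

Since $\gamma=1/(p+1/2)$, taking $d=C(n\sqrt{\log n})^\gamma$ with a large constant $C$ makes the relative error at most $1/(5n)$. The dimension is then $O(n^\gamma\log^3n)$. ∎

## C. Proofs for Triplets

### C.1. Proposition 6 and the Lower Bound in Theorem 7

Put $r=10\ell$. The distances between distinct selected vertices take all the values $r,2r,\dots,2\ell r$. By transitivity, it suffices to compare a selected pair $\{u,v\}$ at distance $K$ with a selected pair $\{u',v'\}$ at distance $K+r\le2\ell r$.

The vertices $v$ and $u'$ lie in the union of two legs. Identify this union with $\{-n,\dots,n\}$, oriented so that $u'-v=br$ for an integer $0\le b\le2\ell$. Starting at $v$, take

- $2b$ steps to the left, of lengths $K+1,\dots,K+2b$, and then
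- $2b$ steps to the right, of lengths $K+r/2+1,\dots,K+r/2+2b$.

This walk ends at $u'$. It stays within distance $\ell r+4\ell\cdot2\ell r\le90\ell^3\le n$ of the centre. Since $2b<r/2$, its step lengths increase strictly and lie strictly between $K$ and $K+r$.

Prepend $u$ and append $v'$. Any two consecutive steps share a vertex, so they form a comparison in the complete GOTD. The embedded step lengths therefore increase strictly, from that of $\{u,v\}$ to that of $\{u',v'\}$. This proves Proposition 6.

The lower bound in Theorem 7 follows from Theorem 3 with $\ell=\lfloor(n/90)^{1/3}\rfloor$. ∎

### C.2. The Upper Bound in Theorem 7

We make squared Euclidean distance almost equal to graph distance, except that each leg is smoothed near position $a$ on a scale slightly below $\sqrt a$.

**Construction** Let $H$ and $h$ be the standard normal distribution function and density. Put $\delta=1/\log n$ and $\tau=\delta^2/2$, and define

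$$\boldsymbol z_s(y)=\Big(H\Big(\frac{s-y}\delta\Big),\ \sqrt2\,h\Big(\frac{s-y}\delta\Big)\Big),\qquad\chi(u)=\operatorname{erf}\Big(\frac u{2\delta}\Big).$$

Map the centre to $\boldsymbol0$, and give the legs mutually orthogonal blocks of coordinates. In block $i$, set

$$\boldsymbol x_{i,a}=\Big(\sqrt{2\tau y}\;\boldsymbol z_{\sqrt a}(y)\Big)_{y\in\tau\mathbb Z\,\cap\,(0,\sqrt n+1]}.$$

The total dimension is $O(m\sqrt n\log^2n)$.

**Distances** We claim that, uniformly in $a,b\in[n]$,

$$\|\boldsymbol x_{i,a}-\boldsymbol x_{i,b}\|^2=|a-b|\,\chi\big(|\sqrt a-\sqrt b|\big)+O(n^{-10}),\qquad\|\boldsymbol x_{i,a}\|^2=a+o(1).\tag{13}$$

For $u\ge0$, the integral $\int(H(u-y)-H(-y))^2dy$ has derivative $\operatorname{erf}(u/2)$ in $u$. It therefore equals $u\operatorname{erf}(u/2)-\frac2{\sqrt\pi}(1-e^{-u^2/4})$. Also,

$$2\int(h(u-y)-h(-y))^2dy=\frac2{\sqrt\pi}\big(1-e^{-u^2/4}\big).$$

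Write $s=\sqrt a$ and $t=\sqrt b$. Adding the two formulas and rescaling gives $\int\|\boldsymbol z_s-\boldsymbol z_t\|^2dy=|s-t|\,\chi(|s-t|)$. The integrand is symmetric about $(s+t)/2$, so

$$\int_{\mathbb R}2y\,\|\boldsymbol z_s(y)-\boldsymbol z_t(y)\|^2dy=|a-b|\,\chi(|s-t|).\tag{14}$$

Next, $\|\boldsymbol z_s(y)\|^2=\mathbf 1_{y<s}+q((s-y)/\delta)$, where $q=H^2+2h^2-\mathbf 1_{(0,\infty)}$. We have $\int q=0$, because $H-\mathbf 1_{(0,\infty)}$ is odd and $\int H(1-H)=2\int h^2=1/\sqrt\pi$. Thus $\int2y\,q((s-y)/\delta)\,dy$ does not depend on $s$, and

$$\int_{\mathbb R}2y\big(\|\boldsymbol z_s(y)\|^2-\|\boldsymbol z_1(y)\|^2\big)dy=a-1.\tag{15}$$

Let $f$ be the integrand of (14) or (15). It extends to an entire function. For real $x$ and $|v|\le1$, both $H(x+\mathrm iv)-H(x)$ and $h(x+\mathrm iv)$ are $O(e^{-x^2/2})$. Hence $f$ has Gaussian decay in the strip $|\operatorname{Im}y|\le\delta$, and has $L^1$ norm $O(n)$ on each horizontal line in it. Shifting the contour gives $|\hat f(\omega)|\lesssim ne^{-\delta|\omega|}$. By Poisson summation,

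$$\tau\sum_{y\in\tau\mathbb Z}f(y)=\int f+O\big(ne^{-2\pi\delta/\tau}\big)=\int f+O(n^{-10}).$$

Grid points outside $(0,\sqrt n+1]$ are at distance at least $1$ from $[1,\sqrt n]$. They contribute $O(ne^{-1/(2\delta^2)})=O(n^{-10})$. Finally, the formula for $\|\boldsymbol z_1(y)\|^2$ gives $\|\boldsymbol x_{i,1}\|^2=1+O(\delta)$ directly. This proves (13).

**Verification** Call a pair *short* if it has the form $\{(i,a),(i,b)\}$ with $a,b\ge1$ and $|\sqrt a-\sqrt b|<1/2$. By (13), every pair at graph distance $k$ has squared Euclidean distance at most $k+o(1)$. If the pair is not short, this squared distance equals $k+o(1)$.

Consider two pairs with a common vertex, at graph distances $1\le k<k'$. If the longer pair is not short, the comparison is preserved by the preceding paragraph.

Otherwise, write the longer pair as $\{(i,a),(i,b')\}$, where $(i,a)$ is the common vertex. Put $s=\sqrt a$ and $u'=|s-\sqrt{b'}|<1/2$. Then

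$$k'\le2su'+u'^2<a+1.$$

So $k<a$, and the other pair is $\{(i,a),(i,b)\}$ with $1\le b<2a$. Put $u=|s-\sqrt b|$. Then $u<s$ and $k\ge2su-u^2$.

The function $x\mapsto2sx-x^2$ increases on $[0,s]$. If $u\ge u'$, we would therefore have

$$k\ge2su'-u'^2\ge k'-2u'^2>k'-1,$$

which is impossible. Hence $u<u'$. As $\chi$ is increasing and $u'\ge1/(2\sqrt n)$,

$$k'\chi(u')-k\chi(u)\ge\chi(u')\gtrsim n^{-1/2}.$$

This exceeds the error $O(n^{-10})$ in (13), so the comparison is preserved. ∎
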